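# When Is an Undersized Bayesian Model Nested in the Truth? A Sharp Criterion for High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian selection in ultrahigh-dimensional additive models is often run under a cap on the model size, and the true model may exceed the cap. Shang and Li showed that with independent predictors the selected model then contains only true components, and conjectured that independence can be relaxed. We determine when this property holds for stationary, exponentially mixing predictors. It is governed by one number $\kappa$, which depends only on the law of the predictors. If $\kappa<1$, the posterior concentrates on submodels of the truth, with no sparsity or minimum signal condition. The cap and the $g$-parameter may be random, and the number of fitted coefficients may be as large as $n/\log^6p$. If $\kappa>1$, then for every fixed cap there is a fixed sparse truth for which the posterior concentrates on models with a false component. Reversible Markov chains have $\kappa<1$ however strong their correlation. For general Markov chains the sharp bound on the maximal correlation is $1/\sqrt2$, and for general sequences the sharp bound on the sum of the $\rho$-mixing coefficients is $1/4$.

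## 1. Introduction

Consider $n$ independent observations from the additive model
$$
Y=\sum_{j=1}^p f_j(X_j)+\epsilon, \tag{1.1}
$$
where $X_j\in[0,1]$, $Ef_j(X_j)=0$, and $\epsilon\sim N(0,\sigma_0^2)$ is independent of the predictors. We take $p\ge n$. The true model is $\gamma^0=\{j:f_j\ne0\}$, and $s_n$ is its size. In practice one searches over models of size at most some cap $t$, without knowing whether $t\ge s_n$. When the cap is too small, or when many components are weak, exact recovery is impossible. We ask whether the components that do get selected can still be trusted.

Most of the theory concerns exact recovery. Frequentist results for additive models include [9, 11, 17]. Bayesian results for linear models include [2, 10, 18]. In these works the truth is sparse, or close to a sparse model that the procedure can reach. The Lasso then needs an irrepresentable condition [19], whereas Bayesian selection and best subset selection [8] do not.

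Much less is known about undersized models. Shang and Li [13] introduced a size-control prior for (1.1). They proved that when $t<s_n$ the posterior mode is asymptotically nested in $\gamma^0$. Their design assumption forces each true predictor to be asymptotically uncorrelated with all the others. They verified it for independent predictors when $s_n^2m^2\log p=o(n)$, where $m$ is the number of basis functions, and conjectured that it holds more generally. For linear models, Zhu and Wu [20] gave a sufficient and nearly necessary condition for an undersized best subset to contain no false variable. Their condition is a margin that depends on the unknown signal, and they require $\log p\gtrsim s_n$. Neither paper identifies the designs that are safe for every signal.

We give such a criterion, in terms of a *nesting coefficient* $\kappa$. When $\kappa<1$, the posterior makes no false selection and estimates all components simultaneously. This holds even if $s_n>n$ and many components lie at the detection boundary. When $\kappa>1$, false selection occurs for fixed, sparse, smooth signals. Thus nesting extends far beyond independence, to reversible Markov chains with arbitrarily strong correlation. It can nevertheless fail under the mixing condition that [13] use for well specified caps.

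The coefficient $\kappa$ is a block version of Tropp's exact recovery coefficient [15], maximized over supports; see also [7]. For scalar predictors, $\kappa<1$ is diagonal dominance of the inverse correlation matrix, a condition known from the study of Lasso paths [5]. So a condition of irrepresentable type returns to Bayesian selection once the cap may be wrong. Soussen et al. [14] showed that Tropp's condition is preserved along noiseless forward selection. Lemma 2 below is a block form of their observation.

The main difficulty is statistical. When the cap binds, the posterior need not settle on any one model, and bounds that are uniform over models reach only caps of order $\sqrt n$. A related quadratic barrier for signals that depend on the design is proved in [3]. We pass this barrier by showing that the regression noise hides each predictor from the part of the fit that uses distant predictors. The argument is related in spirit to leave-one-out analyses of posteriors [12] and to the use of noise against overfitting [6].

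Section 2 describes the prior, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. The Size-Control Model

The predictors are the first $p$ terms of a stationary sequence $\{X_j\}_{j\ge1}$ whose law does not depend on $n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for Euclidean norm, operator norm or cardinality. Let $H_j$ be the space of centered, square integrable functions of $X_j$, and let $E_j=E(\cdot\mid X_j)$. Let $\rho(r)$ be the maximal correlation between $X_j$ and $X_{j+r}$.

Fix an orthonormal basis $\varphi_1,\varphi_2,\ldots$ of $H_1$ and a truncation level $m=m_n$. Put $\varphi=(\varphi_1,\ldots,\varphi_m)^T$. Let $V_j$ be the span of the entries of $\varphi(X_j)$, and let $Z_j$ be the $n\times m$ matrix with rows $\varphi(X_{ji})^T$. A model is a set $\gamma\subset\{1,\ldots,p\}$. We write $V_\gamma=\sum_{j\in\gamma}V_j$ and $Z_\gamma=(Z_j,j\in\gamma)$. The projections onto $V_\gamma$ and onto the column space of $Z_\gamma$ are $Q_\gamma$ and $P_\gamma$.

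We use the hierarchy of [13], with a common variance-control parameter $c$:
$$
\begin{gathered}
\mathbf Y\mid\gamma,\beta,\sigma\sim N(Z_\gamma\beta_\gamma,\sigma^2I_n),\qquad 1/\sigma^2\sim\chi^2_\nu,\\
\beta_{jl}\mid\gamma,\sigma,c\sim N(0,c\sigma^2\tau_l^2)\ \text{ independently for } j\in\gamma,\qquad \beta_j=0\ \text{ for } j\notin\gamma,\\
\gamma\mid t,c\sim\text{uniform on }\{\gamma:|\gamma|\le t\}.
\end{gathered}\tag{2.1}
$$
Here $\nu$ is fixed and $\tau_l^2$ is positive and nonincreasing. The pair $(t,c)$ may have any proper prior on $\{1,\ldots,T\}\times[\underline c,\infty)$. This covers fixed hyperparameters, random caps and mixtures of $g$-priors.

Let $\Pi$ denote the posterior given the data $\mathcal D_n$. With $\Sigma_\gamma=\mathrm{diag}(c\tau_l^2;\,j\in\gamma,\,l\le m)$, we have for $|\gamma|\le t$
$$
p(\gamma\mid t,c,\mathcal D_n)\propto\det(I+\Sigma_\gamma Z_\gamma^TZ_\gamma)^{-1/2}(1+S_\gamma)^{-(n+\nu)/2},\tag{2.2}
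$$
where $S_\gamma=\min_\beta\{|\mathbf Y-Z_\gamma\beta|^2+\beta^T\Sigma_\gamma^{-1}\beta\}$. The determinant charges each component about $\lambda(c)$, which corresponds to a resolution $\omega(c)$:
$$
\lambda(c)=\tfrac12\sum_{l\le m}\log(nc\tau_l^2),\qquad \omega(c)=\sqrt{\lambda(c)/n}.
$$
Two models are *neighbors* if they differ by one addition, deletion or swap. A *local mode* is a model of size at most $t$ none of whose neighbors has a larger value of (2.2).

## 3. Main Results

Throughout, $K\ge1$ and $\sigma_0>0$ are constants and $L=\log p$. The function $f=\sum_jf_j$ and the prior may change with $n$. Let $\theta_1\ge\theta_2\ge\cdots$ be the ordered values of $\|f_j\|$. The truncation error and the componentwise loss are
$$
b=\max_j\max\{\|f_j-Q_jf_j\|,\ m^{-1/2}\|f_j-Q_jf_j\|_\infty\},\qquad
\Delta(\beta)=\max_j\|f_j-\varphi^T\beta_j\|.
$$

### 3.1. The Nesting Coefficient

**Assumption A.1.**

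1. $\sup_l\|\varphi_l\|_\infty\le K$.
2. The conditional law of $X_j$ given the other predictors is at most $K$ times its marginal law.
3. For $r\ge K$, the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+r}$ lies between $1-e^{-r/K}$ and $1+e^{-r/K}$ times the product of their laws.
4. $\|\sum_jh_j\|^2\ge K^{-1}\sum_j\|h_j\|^2$ for all finite sums with $h_j\in H_j$.

For closed subspaces $U_1,\ldots,U_q$ with orthogonal projections $R_1,\ldots,R_q$, define
$$
\kappa(U_1,\ldots,U_q)=\max_{j}\ \sup\Big\{\frac{\|R_j\delta\|}{\max_{k\ne j}\|R_k\delta\|}:\ 0\ne\delta\in\sum_{k\ne j}U_k\Big\}.
$$
Set $\kappa_n=\kappa(V_1,\ldots,V_p)$ and $\kappa=\sup_{q\ge2}\kappa(H_1,\ldots,H_q)$. The definition compares marginal regressions only, that is, models of size one. The next result shows that it decides nesting at every size.

**Proposition 3.1.** *Suppose Assumption A.1 holds.*

*(i) For $h\in V_j$, write*
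$$
h=\sum_{k\ne j}g_k+u,\qquad g_k\in V_k,\quad u\perp V_k\ \text{ for all }k\ne j.\tag{3.1}
$$
*Then $\kappa_n=\max_j\max_{\|h\|=1}\sum_{k\ne j}\|g_k\|$.*

*(ii) We have $\kappa_n<1$ if and only if, for every $f\in V_1+\cdots+V_p$ and every $t\le|\gamma^0|$, all minimizers of $\|f-Q_\gamma f\|$ over $|\gamma|\le t$ are nested in $\gamma^0$.*

*(iii) If $m\to\infty$, then $\limsup\kappa_n\le\kappa$.*

We now locate the threshold $\kappa=1$ in three classes of predictors. Write $\rho=\rho(1)$ and $\bar\rho=\sum_{r\ge1}\rho(r)$.

**Proposition 3.2.**

*(i) For a reversible Markov chain with $\rho<1$, we have $\kappa\le2\rho/(1+\rho^2)<1$.*

*(ii) For any Markov chain with $\rho<1/\sqrt2$, we have $\kappa\le2\rho/\sqrt{1+2\rho^2}<1$. For each $\rho\in(1/\sqrt2,1)$, some Markov chain satisfying Assumption A.1 has $\kappa>1$.*

*(iii) If $\bar\rho<1/4$, then $\kappa\le2\bar\rho/(1-2\bar\rho)<1$. There are sequences satisfying Assumption A.1 with $\kappa>1$ and $\bar\rho$ arbitrarily close to $1/4$.*

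*(iv) Parts 2–4 of Assumption A.1 hold for every stationary Markov chain whose transition density, relative to its stationary law, is bounded away from zero and infinity.*

Part 1 of Assumption A.1 holds for $\varphi_l=\sqrt2\cos(\pi lF)$ whenever the marginal distribution function $F$ is continuous.

### 3.2. Nested Selection When $\kappa<1$

**Assumption A.2.** $Ef(X)^4\le K$.

**Assumption A.3.** We have $\underline c\,\tau_m^2\ge1$ and $\zeta=o(\omega(\underline c))$, where one of the following holds:

- (a) $T^2mL=o(n)$ and $\zeta=\sqrt{mL/n}+b$;
- (b) $(T+m)\,mL^6\le n$ and $\zeta=L\sqrt{m/n}+b$.

Neither assumption involves $s_n$ or the smallest nonzero component.

As an example, suppose $\max_j\|f_j-Q_jf_j\|^2\le Km^{-\alpha}$ for all $m$ and some $\alpha>1$, as in [13]. Summing the Fourier tail over dyadic blocks gives $b=O(m^{-\alpha/2})$. Take $\alpha=4$, $m\asymp n^{1/5}$ and $\tau_l^2=l^{-5}$. For bounded caps, (a) allows $\log p=o(n^{4/5})$. For polynomial $p$, (b) allows $T\asymp n^{4/5}/\log^6n$. The choice $\log c=L^3$ then gives $\omega\asymp n^{-2/5}L^{3/2}$, the univariate minimax rate up to a logarithmic factor. In the same setting the conditions verified in [13] require independence and $t<s_n=o(n^{3/10})$.

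**Theorem 3.3.** *Suppose Assumptions A.1–A.3 hold and $\limsup\kappa_n<1$. The latter is true if $\kappa<1$ and $m\to\infty$.*

*(i) There is a constant $C$ such that, in probability,*
$$
\Pi\Big(\min_{j\in\gamma}\|f_j\|\ge\frac{\omega(c)+\Delta(\beta)}{C}\ \text{ and }\ \Delta(\beta)\le C\{\omega(c)+\theta_{t+1}\}\Big)\to1.\tag{3.2}
$$
*In particular, $\Pi(\gamma\subset\gamma^0)\to1$ in probability.*

*(ii) Under Assumption A.3(a), with probability tending to one, every local mode of (2.2) is nested in $\gamma^0$, simultaneously for all $t\le T$ and $c\ge\underline c$.*

An omitted component has norm at most $\Delta(\beta)$. The first inequality in (3.2) therefore says that every selected component is real, and is at least a fixed fraction of the largest omitted one. The second says that all components above $C(\omega+\theta_{t+1})$ are selected. The term $\theta_{t+1}$ cannot be removed, since every fit with $t$ components has $\Delta\ge\theta_{t+1}$. If $t\ge s_n$ and $\theta_{s_n}>C\omega$, posterior model consistency follows as a special case.

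The range of caps in (b) is within a logarithmic factor of $n/m$, beyond which $Z_\gamma$ cannot have full column rank. Part (ii) includes the posterior mode. It also shows that a search trapped in a local mode reports no false component.

### 3.3. False Selection When $\kappa>1$

**Theorem 3.4.** *Suppose Assumption A.1 holds.*

*(i) Let $\kappa>1$ and fix any integer $t\ge1$. There is a function $f$, not depending on $n$, with finitely many nonzero components, each a finite Fourier series, for which the following holds. If the cap is $t$, $m\to\infty$, Assumption A.3 holds, and $c$ is nonrandom with $\lambda(c)=o(n)$, then $\Pi(\gamma\subset\gamma^0)\to0$ in probability.*

*(ii) Let Assumptions A.2 and A.3 hold, with no condition on $\kappa$. Put $M_\gamma=\max_k|Z_k^T(I-P_\gamma)\mathbf Y|/n$. There is a constant $C$ such that, in probability,*
$$
\Pi\big(\Delta(\beta)\le C\{\omega(c)+M_\gamma\}\ \text{ and }\ M_\gamma\le C\{\omega(c)+\theta_{\lceil t/C\rceil}\}\big)\to1.
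$$

For well specified caps, [13] prove consistency under $\bar\rho<1/2$. By part (i) and Proposition 3.2(iii), that condition does not protect against an undersized cap.

Part (ii) limits the damage. A false component has $|\beta_j|\le\Delta(\beta)$, and $M_\gamma$ is computed from the data. Deleting the blocks with $|\beta_j|\le C(\omega+M_\gamma)$ therefore restores nesting for any $\kappa$. It retains every component whose norm exceeds twice that threshold.

## 4. Conclusions

For mixing predictors, an undersized posterior can be trusted for all signals when $\kappa<1$, and cannot when $\kappa>1$. Strength of correlation alone does not decide the matter. A reversible chain with maximal correlation $0.99$ is safe, while the counterexamples in Proposition 3.2(iii) have arbitrarily small pairwise correlations.

We have not treated the posterior at the boundary $\kappa=1$, or a prior on $m$. In regime (b) our result concerns posterior draws, and hence the median probability model, but not the posterior mode. The logarithmic powers have not been optimized.

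## 5. Appendix: Proofs

Constants $C$ may change from line to line. They depend only on $K,\sigma_0,\nu$ and, in Theorem 3.3, on $\limsup\kappa_n$. All $o(\cdot)$ terms are uniform over indices, models and $(t,c)$. For a block vector, $|x|_*=\max_j|x_j|$. For a function $g$ of the predictors, $\mathbf g\in\mathbb R^n$ is its vector of sample values.

Let $G$ be the matrix with blocks $G_{jk}=E\varphi(X_j)\varphi(X_k)^T$. Assumption A.1 gives $\rho(r)\le e^{-r/K}$ for $r\ge K$. Hence $\max_j\sum_k|G_{jk}|\le C$, the eigenvalues of $G$ lie in $[1/K,C]$, and $\|\sum h_j\|^2\asymp\sum\|h_j\|^2$ for $h_j\in H_j$.

We begin with two geometric lemmas. The first uses the Combes–Thomas argument [4].

**Lemma 1.** *For all $\gamma$ and $x$, $|x|_*\le C|G_{\gamma\gamma}x|_*$.*

*Proof.* Fix $j\in\gamma$ and let $\Lambda=\mathrm{diag}(e^{-\vartheta|k-j|}I_m)$. By Schur's test,
$$
|\Lambda G_{\gamma\gamma}\Lambda^{-1}-G_{\gamma\gamma}|\le2\sum_r\rho(r)(e^{\vartheta r}-1)\le1/(2K)
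$$
for a small constant $\vartheta>0$. Thus $|x_j|\le|\Lambda x|\le2K|\Lambda G_{\gamma\gamma}x|\le C|G_{\gamma\gamma}x|_*$. ∎

**Lemma 2.** *Write $\|g\|_A=\|g-Q_Ag\|$. Suppose $\sum_k\|g_k\|\le\kappa'\|h\|$ in (3.1), with $\kappa'\le1$. Then $\sum_k\|g_k\|_A\le\kappa'\|h\|_A$ for every $A\not\ni j$.*

*Proof.* Take $\|h\|=1$. Since $Q_Au=0$, the point $Q_Ah$ is a convex combination of $0$ and the points $Q_Ag_k/\|g_k\|$, the latter with weights $\|g_k\|$. The function $z\mapsto(1-\|z\|^2)^{1/2}$ is concave on the unit ball, so
$$
\|h\|_A\ge\sum_k\|g_k\|_A+1-\kappa'.
$$
The claim follows because $\|h\|_A\le1$. ∎

### Proof of Proposition 3.1

(i) For $\delta\in\sum_{k\ne j}V_k$ we have $\langle h,\delta\rangle=\sum_{k\neq j}\langle g_k,Q_k\delta\rangle$. The spaces $V_k$ are finite-dimensional and linearly independent, so $\delta\mapsto(Q_k\delta)_{k\ne j}$ is a bijection onto $\prod_{k\ne j}V_k$. The supremum of $\langle h,\delta\rangle$ subject to $\max_{k\ne j}\|Q_k\delta\|\le1$ is therefore $\sum_k\|g_k\|$. Now maximize over $h$ and $j$.

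(ii) Let $\kappa_n<1$, and suppose a minimizer $\gamma$ contains some $j\notin\gamma^0$. Put $A=\gamma\setminus\{j\}$ and $\delta=f-Q_Af$. Then $\delta\in\sum_{k\ne j}V_k$, and $\delta\ne0$ because $|A|<|\gamma^0|$.

Adding $k$ to $A$ lowers the squared error by $a_k^2$, where $a_k=\sup_{g\in V_k}\langle g,\delta\rangle/\|g\|_A$. We have $a_*=\max_{k\notin\gamma}a_k>0$, since otherwise $\delta$ would be orthogonal to itself. By Lemma 2, for $h\in V_j$,
$$
\langle h,\delta\rangle=\sum_{k\notin\gamma}\langle g_k,\delta\rangle\le\kappa_na_*\|h\|_A .
$$
Thus $a_j<a_*$, and a swap strictly improves $\gamma$. This is a contradiction.

Conversely, let $\kappa_n\ge1$. The supremum defining $\kappa_n$ is attained at some $(j,\delta)$. Then $\{j\}$ is a minimizer for $f=\delta$ and $t=1$.

(iii) For $k\ne l$, the operator $E_k:H_l\to H_k$ has a bounded kernel by A.1(2), so it is compact. The norm of $E_k-Q_k$ on $H_l$ therefore tends to zero as $m\to\infty$, and it is at most $\rho(|k-l|)$. By stationarity and dominated convergence, the sum of these norms over $l\ne k$ is $o(1)$, uniformly in $k$.

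For $\delta=\sum_{l\ne j}\delta_l$ with $\delta_l\in V_l$, Lemma 1 now gives
$$
\max_{k\ne j}\|E_k\delta\|\le\max_{k\ne j}\|Q_k\delta\|+o(1)\max_l\|\delta_l\|\le(1+o(1))\max_{k\ne j}\|Q_k\delta\|.
$$
Also $\|Q_j\delta\|\le\|E_j\delta\|\le\kappa\max_{k\ne j}\|E_k\delta\|$. ∎

### Proof of Proposition 3.2

Fix $j\le q$ and $\delta=\sum_{k\le q,\,k\ne j}\delta_k$ with $\delta_k\in H_k$. For a Markov chain and $j\in\{1,q\}$, we have $E_j\delta=E_jE_k\delta$ with $k$ adjacent to $j$. The ratio defining $\kappa$ is then at most $\rho$. So in (i) and (ii) we take $1<j<q$.

(i) Let $\mathsf P$ be the transition operator, which is self-adjoint. For centered $h$, put $g=\mathsf P(I+\mathsf P^2)^{-1}h$. The variable $h(X_j)-g(X_{j-1})-g(X_{j+1})$ has conditional mean $\mathsf Ph-g-\mathsf P^2g=0$ given $(X_k)_{k<j}$, and likewise given $(X_k)_{k>j}$. Hence
$$
\langle h(X_j),\delta\rangle\le2\|g\|\max_{k\ne j}\|E_k\delta\|.
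$$
The spectral theorem gives $\|g\|\le\rho\|h\|/(1+\rho^2)$.

(ii) Put $e_-=E_{j-1}\sum_{k<j}\delta_k$, $e_+=E_{j+1}\sum_{k>j}\delta_k$ and $v_\pm=E_je_\pm$. The Markov property gives $E_j\delta=v_-+v_+$ and $E_{j\pm1}\delta=e_\pm+E_{j\pm1}v_\mp$. We may assume $\rho>0$, and then
$$
\|E_{j\pm1}\delta\|^2\ge\rho^{-2}\|v_\pm\|^2+2\langle v_-,v_+\rangle .
$$
The average of the two right-hand sides is
$$
\|E_j\delta\|^2+\Big(\frac1{2\rho^2}-1\Big)(\|v_-\|^2+\|v_+\|^2)\ge\frac{1+2\rho^2}{4\rho^2}\|E_j\delta\|^2 .
$$

For sharpness, let $A(x),B(x)\in\{\pm1\}$ encode the first two binary digits of $x$. Take the chain with uniform stationary law and transition density $1+\rho B(x)A(y)$. Its maximal correlation is $\rho$, and (iv) applies to it. For $\delta=B(X_1)+A(X_3)$ we have $\|E_1\delta\|=\|E_3\delta\|=1$, whereas $E_2\delta=\rho\{A(X_2)+B(X_2)\}$ has norm $\sqrt2\rho$.

(iii) We use the coherence argument of [15]. If $l$ maximizes $\|\delta_l\|$, then $\|E_j\delta\|\le2\bar\rho\|\delta_l\|$ and $\|E_l\delta\|\ge(1-2\bar\rho)\|\delta_l\|$.

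For sharpness, fix $d\in(1/2,2/\pi)$ and an integer $R$. For $0<d'<1$, there is a stationary Gaussian sequence with correlation $-d'/(2R)$ at lags $1,\ldots,R$ and zero beyond. By the arcsine formula we can choose $d'$ so that its signs $\xi_k$ have correlation $-d/(2R)$ at these lags. Given the signs, draw the $X_k$ independently and uniformly from the left or right half of $[0,1]$, according to $\xi_k$.

Then $\bar\rho=d/2$. Assumption A.1 holds, because conditional densities are at most $2$, the sequence is $R$-dependent, and $2\bar\rho<1$.

Take $q=2NR+1$ and $j=NR+1$. Expand the coefficients of the linear regression of $\xi_j$ on $(\xi_k)_{k\le q,\,k\ne j}$ in a Neumann series. All terms have the same sign. Each walk in $\{1,\ldots,q\}$ that starts at $j$, takes $i$ steps of length between $1$ and $R$, and never returns to $j$ contributes $(d/2R)^i$. The coefficients therefore have $\ell_1$ norm at least
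$$
\sum_{i=1}^Nd^i\Big(1-\frac1{2R}\Big)^{i-1}.
$$
This exceeds one for large $N$ and $R$, since $d/(1-d)>1$. The duality in Proposition 3.1(i), applied to the lines spanned by the $\xi_k$, gives a linear combination $\delta$ of the other signs with $|\langle\xi_j,\delta\rangle|>\max_{k\ne j}|\langle\xi_k,\delta\rangle|$. Since $E_k\delta=\langle\xi_k,\delta\rangle\xi_k$, we get $\kappa>1$.

(iv) The conditional density of $X_j$ given the rest is a product of two transition densities divided by a two-step density, or a single transition density if $j=1$. It is therefore bounded. Doeblin's condition gives $\rho<1$, and shows that the $r$-step density converges to one uniformly and geometrically. This gives part 3.

For part 4, put $e_j=E_j\sum_{k\ge j}h_k$, so that $h_j=e_j-E_je_{j+1}$. Then $\sum h_j=e_1+\sum_{j\ge2}(e_j-E_{j-1}e_j)$ is a sum of martingale differences. Its squared norm is at least $(1-\rho^2)\sum\|e_j\|^2\ge\frac14(1-\rho^2)\sum\|h_j\|^2$. ∎

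### Lemmas for Theorems 3.3 and 3.4

Assume A.1–A.3, and note that $\sum\|f_j\|^2\le C$. Define $\beta_j^0$ by $Q_jf_j=\varphi^T\beta_j^0$. For a parameter $\beta$, write
$$
\delta_k=f_k-\varphi(X_k)^T\beta_k,\qquad \delta=\sum_k\delta_k,\qquad \mathbf r=\mathbf Y-Z\beta=\boldsymbol\epsilon+\boldsymbol\delta,\qquad D=\Delta(\beta)+\zeta .
$$
Then $\|\delta_k\|\le D$ and $\|\delta_k\|_\infty\le K\sqrt m\,D$. Let $\hat\beta=\hat\beta(\gamma)$ be the least squares fit, extended by zero, and let $\mathbf r_\gamma=(I-P_\gamma)\mathbf Y$. Finally, put $w=\lceil4KL\rceil$ and $W_j=\{k\le p:|k-j|<w\}$.

**Lemma 3.** *On an event $\mathcal E$ of probability tending to one, the following hold for all $j,k,\beta$ and all $|\gamma|\le T+1$:*
$$
|Z_\gamma^TZ_\gamma/n-G_{\gamma\gamma}|=o(1),\qquad |Z_j^TZ_k/n-G_{jk}|\le C\sqrt{mL/n},\tag{5.1}
$$
$$
|Z_j^T\boldsymbol\delta_k/n-E\varphi(X_j)\delta_k|\le CD\sqrt{mL/n},\qquad|\boldsymbol\delta_k|\le C\sqrt n\,D,\tag{5.2}
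$$
$$
|Z_j^T\boldsymbol\epsilon|\le C\sqrt{nmL},\qquad|\boldsymbol\epsilon|_\infty\le C\sqrt L,\qquad n/C\le|\mathbf r_\gamma|^2\le|\mathbf Y|^2\le Cn.\tag{5.3}
$$

*Proof.* The second bound in (5.1) is the matrix Bernstein inequality [16], since the summands have norm and variance $O(m)$. Under A.3(a) it implies the first bound.

Under A.3(b) we use Theorem 1.1 of [1]. It concerns $n$ iid vectors $z_i\in\mathbb R^N$ with entries bounded by $K$, a set $\mathcal T\subset\{x:|x|_1\le\sqrt s\}$, and $\eta$ below an absolute constant. If $n\ge CK^2\eta^{-2}s\log(eN)\log^2(sK^2/\eta)$, then with probability at least $1-2e^{-\eta^2n/(sK^2)}$,
$$
\sup_{x\in\mathcal T}\Big|\frac1n\sum_i(x^Tz_i)^2-E(x^Tz_1)^2\Big|\le C\eta\Big\{1+\sup_{x\in\mathcal T}E(x^Tz_1)^2\Big\}.
$$
Take $s=(T+1)m$, $N=pm$, $\eta=1/L$, and let $\mathcal T$ be the $s$-sparse unit vectors.

For (5.2), split $\delta_k$ into its part in $V_k$, which is covered by (5.1), and $f_k-Q_kf_k$. The latter has norm at most $b$ and supremum at most $\sqrt m\,b$. Bernstein's inequality, applied to its square and to its products with each $\varphi_l(X_j)$, gives the claim because $mL=o(n)$.

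The first two bounds in (5.3) are Gaussian tail bounds. The last follows from Chebyshev's inequality and A.2. Given the design, $|\mathbf r_\gamma|^2/\sigma_0^2$ is stochastically larger than $\chi^2_{n-m|\gamma|}$. A union bound over $e^{o(n)}$ models gives the lower bound. ∎

**Lemma 4.** *On $\mathcal E$, with posterior probability $1-o(1)$, we have $1/C\le\sigma\le C$, $|\beta|\le C$ and $|\beta-\hat\beta|_*\le C\zeta$. Moreover, for every $j$ and $A\in\{\gamma,\gamma\setminus W_j\}$,*
$$
|Z_j^TP_A\mathbf r|\le Cn\zeta,\qquad|P_A\mathbf r|_\infty\le C\sqrt L .
$$

*Proof.* Condition on $(t,c,\gamma)$. Then $(1+S_\gamma)/\sigma^2\sim\chi^2_{n+\nu}$ and $S_\gamma\asymp n$, which bounds $\sigma$. Also $|\hat\beta|\le C$ and $\Sigma_\gamma^{-1}\le I$.

Put $U_\gamma=Z_\gamma^TZ_\gamma+\Sigma_\gamma^{-1}$. Given $\sigma$, the vector $\beta_\gamma-\hat\beta_\gamma$ is Gaussian. Its mean $-U_\gamma^{-1}\Sigma_\gamma^{-1}\hat\beta_\gamma$ has norm $O(1/n)$, and its covariance is $\sigma^2U_\gamma^{-1}\le CI/n$. So $|x^T(\beta-\hat\beta)|\le C|x|\sqrt{L/n}$ holds simultaneously for any $p^3$ given vectors $x$, with probability $1-o(1)$. Since $P_A\mathbf r=-P_AZ(\beta-\hat\beta)$, the stated bounds follow coordinate by coordinate. For $|\beta|$, use $TmL=o(n)$. ∎

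For $e\in\mathbb R^n$, let $|e|_{(x)}$ be the sum of the $x$ largest values of $|e_i|$. This is a norm, and it is at most $\min\{x|e|_\infty,\sqrt x\,|e|\}$.

**Lemma 5.** *Let $z_1,\ldots,z_n\in\mathbb R^m$ be independent, with $|z_i|\le K\sqrt m$ and $Ez_iz_i^T\le2KI$. For fixed $e$ and an integer $x\in[m,n]$, with probability at least $1-\exp(-x)$,*
$$
\Big|\sum_ie_i(z_i-Ez_i)\Big|\le C\big(\sqrt x\,|e|+\sqrt m\,|e|_{(x)}\big).
$$

*Proof.* The terms with the $x$ largest $|e_i|$ contribute at most $2K\sqrt m|e|_{(x)}$. The remaining terms have $|e_i|\le|e|_{(x)}/x$. Apply Bernstein's inequality to them, at level $\exp(-3x)$, in each direction of a $1/2$-net of the sphere of size at most $5^m$. ∎

The next lemma is the central step. It shows that the residuals of a posterior fit have the correlations predicted by the population, although the model was chosen from the same data. Define
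$$
\Gamma_j(\beta)=Z_j^T\mathbf r/n-E\{\varphi(X_j)\delta\},
$$
where the expectation is over a new observation with $\beta$ held fixed.

**Lemma 6.** *There is a sequence $\eta_n\to0$ such that the models satisfying*
$$
|\Gamma(\hat\beta)|_*\le\eta_n\{\omega(\underline c)+\Delta(\hat\beta)\}\tag{5.4}
$$
*have posterior probability $1-o_P(1)$. Under A.3(a), with probability tending to one, all models with $|\gamma|\le T$ satisfy (5.4).*

*Proof under A.3(a).* Let $\beta^*$ retain the $T$ largest blocks of $\beta^0$. Its residual has bounded second moment. Symmetrization and the maximal inequality for Rademacher sums, applied to the $pm$ coordinates, give $E|\Gamma(\beta^*)|_*\le C\sqrt{mL/n}$.

If $\beta$ has at most $T$ nonzero blocks, the $(T+1)$th largest block of $\beta^0$ has norm at most $\Delta(\beta)$. So $\beta-\beta^*$ has at most $2T$ nonzero blocks, each of norm at most $2\Delta(\beta)$. By (5.1),
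$$
|\Gamma(\beta)-\Gamma(\beta^*)|_*\le CT\sqrt{mL/n}\,\Delta(\beta)=o(\Delta(\beta)).
$$

*Proof under A.3(b).* We have $\Gamma(\beta)-\Gamma(\hat\beta)=Z^TP_\gamma\mathbf r/n+G(\beta-\hat\beta)$. By Lemma 4 it is therefore enough to prove, for posterior draws, that
$$
|\Gamma(\beta)|_*\le C(\zeta+L^{-1/2}D).\tag{5.5}
$$
Let $\Theta$ be the nonrandom set of parameters with $|\gamma|\le T$, $|\beta|\le C$ and $\sigma_-\le\sigma\le\sigma_+$, the constants being those of Lemma 4. On $\Theta$ we have $\sum\|\delta_k\|^2\le C$. If also $\mathcal E$ holds, then $|\mathbf r|\le C\sqrt n$.

**Step 1: the residuals are bounded.** We show that, with posterior probability $1-o_P(1)$,
$$
|\mathbf r|_\infty\le CL^2(1+\sqrt m\,D).\tag{5.6}
$$
Split $\Theta$ into $O(L)$ shells $\Theta_d=\{d/2<D\le d\}$ with $d$ dyadic, ignoring shells of prior mass zero. Fix a parameter in $\Theta_d$, and group the predictors by their index modulo $w$. By A.1(3), the joint law within a group is at most $(1+p^{-4})^p\le2$ times the product law. Bernstein's inequality within each group shows that $|\epsilon+\delta|\le B_d:=CL^2(1+\sqrt m\,d)$, except with probability $p^{-3}$.

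Let $q$ be the probability of $\{|r_i|>B_d\}$ under the posterior that omits observation $i$, conditioned on $\Theta_d$. By independence, $Eq\le p^{-3}$. Restoring the observation reweights this posterior by $\sigma^{-1}\exp(-r_i^2/2\sigma^2)$.

Put $R=\sigma_+/\sigma_-$. Every weight on $\{|r_i|>RB_d\}$ is at most $R$ times every weight on $\{|r_i|\le B_d\}$. Hence
$$
\Pi(|r_i|>RB_d\mid\Theta_d)\le\min\{1,Rq/(1-q)\}\le2Rq .
$$
Summing over $i$ and $d$ proves (5.6).

**Step 2: near and distant predictors.** Fix $j$ and put $W=W_j$. Let $\mathcal G$ be generated by the sampled predictors with indices outside $W$. Write $\delta=v+\mu$, where $v=\sum_{k\in W}\delta_k$.

Three applications of A.1(3) show that the conditional law of $X_{ji}$ given $\mathcal G$ is within a factor $1\pm4p^{-4}$ of its marginal. Thus
$$
|E\{\varphi(X_{ji})\mid\mathcal G\}|\le4p^{-4},\qquad|E\varphi(X_j)\mu|\le Cp^{-4}.\tag{5.7}
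$$
By (5.2), $|\mathbf v|\le CL\sqrt n\,D$ and $|Z_j^T\mathbf v/n-E\varphi(X_j)v|\le CL^{-3/2}D$. To obtain (5.5), it remains to show for all $j$ that
$$
|Z_j^T(\boldsymbol\epsilon+\boldsymbol\mu)|\le Cn(\zeta+L^{-1/2}D).\tag{5.8}
$$
We distinguish two cases according to the size of $D$ relative to $D_0=m^{-1/2}L^{-2}$.

**Step 3: the case $D>D_0$.** Put $A=\gamma\setminus W$ and $e_A=(I-P_A)(\boldsymbol\epsilon+\sum_{k\notin W}\mathbf f_k)$. Then
$$
\boldsymbol\epsilon+\boldsymbol\mu=e_A+P_A\mathbf r-P_A\mathbf v,\qquad e_A=(\mathbf r-P_A\mathbf r)-(I-P_A)\mathbf v.\tag{5.9}
$$
Lemma 4 bounds $Z_j^TP_A\mathbf r$. For $k\in A$ we have $|G_{jk}|\le p^{-4}$, so (5.1) gives
$$
|P_AZ_j|^2\le\frac Cn\sum_{k\in A}|Z_k^TZ_j|^2\le CTmL .
$$
Hence $|Z_j^TP_A\mathbf v|\le CnL^{-3/2}D$.

For a fixed set $A\subset W^c$, the vector $e_A$ is determined by $\mathcal G$ and $\boldsymbol\epsilon$. Apply Lemma 5 conditionally on these, with $x=\lceil3(T+m)L\rceil$, and take a union bound over $j$ and $|A|\le T$. The conditional means are negligible by (5.7). The second identity in (5.9), together with (5.6) and Lemma 4, gives
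$$
|e_A|\le C\sqrt n(1+LD),\qquad|e_A|_{(x)}\le CxL^2(1+\sqrt m\,D)+CL\sqrt{xn}\,D .
$$
Using $1/D\le\sqrt m\,L^2$ and $mx/n\le CL^{-5}$, we obtain
$$
\frac{|Z_j^Te_A|}{nD}\le C\Big(L^2\sqrt{\frac{mx}n}+L^4\,\frac{mx}n\Big)\le CL^{-1/2}.
$$
This proves (5.8) in the first case.

**Step 4: the case $D\le D_0$.** Partition the values of $\beta_W$ that occur in $\Theta\cap\{D\le D_0\}$ into cells of diameter at most $n^{-3}$. This can be done with at most $N=\exp(CmL^2)$ cells. Put $x=\lceil\log N+2L\rceil+m$.

Fix a cell and a point in it. Let $\delta'_k$ and $v'$ be the functions corresponding to that point, and put $D'=\zeta+\max_{k\in W}\|\delta'_k\|$. Let $\Theta'$ be the part of $\Theta\cap\{D\le D_0\}$ with $\beta_W$ in the cell. We may assume it has positive prior mass. On $\Theta'$,
$$
D'\le\min(D_0,2D),\qquad\|v'\|_\infty\le C/L,\qquad\|v-v'\|_\infty\le n^{-2}.
$$

Set $\mathbf y=\boldsymbol\epsilon+\mathbf v'$. Let $\widetilde\Pi$ be the probability measure on $\Theta'$ whose density with respect to the prior is proportional to $\sigma^{-n}\exp(-|\mathbf y+\boldsymbol\mu|^2/2\sigma^2)$. On $\mathcal E$ we have $|\mathbf r|^2-|\mathbf y+\boldsymbol\mu|^2=O(1/n)$, so
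$$
\Pi(\cdot\mid\Theta')\le2\widetilde\Pi.\tag{5.10}
$$
The measure $\widetilde\Pi$ depends on the data only through $\mathcal G$ and $\mathbf y$.

On $\mathcal E$, a parameter in $\Theta'$ that satisfies (5.6) also satisfies
$$
|\mathbf y|_\infty\le C_1\sqrt L,\qquad|\boldsymbol\mu|_\infty\le CL^2,\qquad|\boldsymbol\mu|\le C\sqrt n.\tag{5.11}
$$
We take $C_1$ so large that $P(|y_i|>C_1\sqrt L\mid\mathcal G)\le p^{-4}$.

Now draw the data, and then draw the parameter from $\widetilde\Pi$. Given $\mathcal G$, $\mathbf y$ and the parameter, the vectors $(X_{ki})_{k\in W}$ are independent over $i$. The law of the $i$th is its law given $\mathcal G$, reweighted by
$$
\ell_i=\exp\{(y_iv'-v'^2/2)/\sigma_0^2\}.
$$
When $|y_i|\le C_1\sqrt L$, we have $|\ell_i-1|\le C\sqrt L\,|v'|=o(1)$. By A.1(2), $z_i=\varphi(X_{ji})$ then has conditional second moment matrix at most $2KI$. The same assumption gives $E(v_i'^2\mid\mathcal G)^{1/2}\le CLD'$. Define
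$$
\bar z_i=E(z_i\mid\mathcal G,y_i)\,1\{|y_i|\le C_1\sqrt L\}.
$$
By (5.7) and the Cauchy–Schwarz inequality, applied to each unit linear combination of the entries of $z_i$, we have $|\bar z_i|\le CL^{3/2}D'$.

Lemma 5 shows that, except with probability $\exp(-x)$, (5.11) implies
$$
\Big|\sum_i\mu_i(z_i-\bar z_i)\Big|\le C(\sqrt{xn}+\sqrt m\,xL^2)\le Cn\zeta .\tag{5.12}
$$
The last inequality uses $x\le CmL^2$ and $m^2L^6\le n$.

It remains to bound $\sum_i\mu_i\bar z_i$. Given $\mathcal G$, the $\bar z_i$ are independent, and their means have norm at most $Cp^{-3}$ by (5.7) and the choice of $C_1$. The vector $\boldsymbol\mu$ lies in the span of $Z_A$ and $\sum_{k\notin W}\mathbf f_k$ for some $A\subset W^c$ with $|A|\le T$. These are at most $(p+1)^T$ subspaces, each $\mathcal G$-measurable and of dimension at most $Tm+1$.

Apply Hoeffding's inequality on $1/4$-nets of their unit spheres and of the unit sphere of $\mathbb R^m$. Except with probability $\exp(-x)$, all such $\boldsymbol\mu$ with $|\boldsymbol\mu|\le C\sqrt n$ satisfy
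$$
\Big|\sum_i\mu_i\bar z_i\Big|\le CL^{3/2}D'\sqrt{nTmL^2}+Cnp^{-3}\le CnL^{-1/2}D'.\tag{5.13}
$$

Together with (5.3), the bounds (5.12) and (5.13) give (5.8). Transfer this from $\widetilde\Pi$ to $\Pi$ by (5.10), and sum over cells and over $j$. The expected posterior mass on which $\mathcal E$, $\Theta$, (5.6) and $D\le D_0$ hold but (5.8) fails is at most $4pN\exp(-x)\to0$. This proves (5.5). ∎

### Proof of Theorem 3.3

Work on $\mathcal E$, fix $(t,c)$, and write $\lambda=\lambda(c)$ and $\omega=\omega(c)$. By A.3, $m+L=o(\lambda)$.

**Step 1: posterior ratios.** For $k\notin A$, let $a_k(A)=|(P_{A\cup k}-P_A)\mathbf Y|/\sqrt n$. We have $0\le S_\gamma-|\mathbf r_\gamma|^2\le|\hat\beta|^2\le C$. The determinant in (2.2) equals $\det\Sigma_\gamma\det U_\gamma$. The Schur complement of $U_A$ in $U_{A\cup k}$ has eigenvalues in $[n/C,Cn]$. Hence, for $|A|<t$,
$$
\log\frac{p(A\cup k\mid t,c,\mathcal D_n)}{p(A\mid t,c,\mathcal D_n)}=\Psi_A(a_k(A)^2)-\lambda+O(m),\tag{5.14}
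$$
where
$$
\Psi_A(z)=-\frac{n+\nu}2\log\Big(1-\frac{nz}{1+|\mathbf r_A|^2}\Big).
$$
By (5.3), $\Psi_A'\asymp n$ on $[0,\max_ka_k(A)^2]$.

Call $\gamma$ *stable* if no neighbor has more than $p^3$ times its probability. A model has at most $p^2$ neighbors, so the unstable models have total probability at most $1/p$. Every local mode is stable.

By Lemmas 4 and 6, both parts of the theorem follow once we prove the two inequalities in (3.2), with $\hat\beta$ in place of $\beta$, for every stable $\gamma$ that satisfies (5.4). Fix such a $\gamma$ and write $M=M_\gamma$.

**Step 2: consequences of (5.4) and stability.** This step does not use $\kappa_n$. Put $x=\beta^0-\hat\beta$. Since $\sum_r\rho(r)\le C$, we have $E\varphi(X_k)\delta=(Gx)_k+O(b)$ at $\hat\beta$. Also $\Delta(\hat\beta)=|x|_*+O(b)$. By (5.4) and Lemma 1, $|x|_*\le CM+o(\omega+|x|_*)$. Therefore
$$
\Delta(\hat\beta)\le C(\omega+M),\qquad|Z^T\mathbf r_\gamma/n-Gx|_*=o(\omega+M).\tag{5.15}
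$$

Take $j\in\gamma$, and put $A=\gamma\setminus\{j\}$ and $a=a_j(A)$. By (5.14), stability under deletion and under swaps gives
$$
a\ge\omega/C,\qquad\max_{k\notin\gamma}a_k(A)\le(1+o(1))a.\tag{5.16}
$$
Let $h=\varphi(X_j)^T\hat\beta_j$. Then $\mathbf r_A-\mathbf r_\gamma=(I-P_A)\mathbf h$, and this vector has norm $\sqrt n\,a$. Also $|Z_k^T\mathbf r_A|\le Cna_k(A)$ for $k\notin\gamma$. By (5.1) and (5.16),
$$
a=(1+o(1))\|h\|_A\asymp|\hat\beta_j|,\qquad\omega+M\le Ca.\tag{5.17}
$$
If $|\gamma|<t$, stability under addition gives $M\le C\omega$.

**Step 3: selected components are real.** Decompose this $h$ as in (3.1). By Proposition 3.1(i), $\sum\|g_k\|\le\|h\|$. Apply (5.15) to each term of $u=h-\sum g_k$. Since $u\perp V_k$ for $k\ne j$, we get
$$
\mathbf u^T\mathbf r_\gamma/n=\langle u,Q_jf_j-h\rangle+o(a^2).
$$
The vector $(I-P_A)\mathbf h$ consists of the sample values of $h-h_A$ for some $h_A\in V_A$, and $\|h-h_A\|\le Ca$. Applying (5.1) on $\gamma\cup\{k\}$ to each term of $u$ gives
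$$
\mathbf u^T(I-P_A)\mathbf h/n=\langle u,h\rangle+o(a^2).
$$
Adding the two displays, $|\mathbf u^T\mathbf r_A|/n\le Ca\|f_j\|+o(a^2)$.

For $k\in A$ we have $\mathbf g_k^T\mathbf r_A=0$. For $k\notin\gamma$,
$$
\mathbf g_k^T\mathbf r_A/n\le a_k(A)\,|(I-P_A)\mathbf g_k|/\sqrt n\le(1+o(1))\,a\,\|g_k\|_A .
$$
Since $\mathbf h^T\mathbf r_A=na^2$, Lemma 2 and (5.17) yield
$$
a^2\le(\kappa_n+o(1))a^2+Ca\|f_j\| .
$$
As $\limsup\kappa_n<1$, it follows that
$$
\|f_j\|\ge(\omega+M)/C\qquad\text{for all }j\in\gamma.\tag{5.18}
$$
With (5.15), this is the first inequality in (3.2).

**Step 4: omitted components are small.** We show that $M\le C(\omega+\theta_{t+1})$. By Step 2 we may assume $|\gamma|=t$ and $M>\omega$.

Choose $j\notin\gamma$ and $h\in V_j$ with $\|h\|=1$ and $\mathbf h^T\mathbf r_\gamma/n=M$. Decompose $h$ as in (3.1). By the definition of $M$ and by (5.15),
$$
(1-\kappa_n)M\le\mathbf u^T\mathbf r_\gamma/n=\langle u,Q_jf_j\rangle+o(M)\le\|f_j\|+o(M).
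$$
Together with (5.18), this exhibits $t+1$ components of norm at least $M/C$. So $M\le C\theta_{t+1}$, and (5.15) gives the second inequality in (3.2). ∎

### Proof of Theorem 3.4 (i)

Since $\kappa>1$, there are $j\le q$ and $\delta\in\sum_{k\le q,\,k\ne j}H_k$ with $\|E_j\delta\|>\max_{k\le q,\,k\ne j}\|E_k\delta\|$. By continuity we may take $\|\delta\|=1$, with each component a finite Fourier series. For a large integer $R$, put
$$
J=\{q+R,\ldots,q+(t-1)R\},\qquad f=\delta+\sum_{k\in J}\varphi_1(X_k),\qquad\gamma^*=J\cup\{j\}.
$$

Suppose first that the predictors in $J$ are independent of each other and of $X_1,\ldots,X_q$. Then $H_{\gamma^*}=\sum_{k\in\gamma^*}H_k$ explains variance $t-1+\|E_j\delta\|^2$. Consider a nested model of size at most $t$. If it contains $J$, it explains at most $t-1+\max_{k\le q,\,k\ne j}\|E_k\delta\|^2$. Otherwise it explains at most $t-1$. So every such model $\gamma$ satisfies
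$$
\mathrm{dist}(f,H_\gamma)>\mathrm{dist}(f,H_{\gamma^*}).
$$
Under the actual law, A.1(3) shows that these squared distances change by factors within $(1\pm e^{-R/K})^{t-1}$. The strict inequalities therefore persist for a large fixed $R$.

The function $f$ is bounded, so A.2 holds after enlarging $K$. For large $m$ it lies in a fixed finite sum of the $V_k$. By (5.1), (5.3) and the law of large numbers, for each fixed $\gamma$,
$$
|\mathbf r_\gamma|^2/n\to\sigma_0^2+\mathrm{dist}(f,H_\gamma)^2\quad\text{in probability}.
$$
Apply (5.14) at most $2t$ times. With probability tending to one, the posterior odds of a nested $\gamma$ against $\gamma^*$ are at most $\exp\{-c'n+O(\lambda+m)\}$, where $c'>0$ and the implied constant depend on $f$ and $t$. There are finitely many nested models, and $\lambda+m=o(n)$. ∎

### Proof of Theorem 3.4 (ii)

Steps 1 and 2 of the proof of Theorem 3.3 apply, and (5.15) with Lemma 4 gives the first inequality. For the second, take a stable $\gamma$ satisfying (5.4). As before, we may assume $|\gamma|=t$ and $M>\omega$.

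For a small constant $\vartheta$, let $B=\{k:\|f_k\|>\vartheta M\}$. Since $Z_\gamma^T\mathbf r_\gamma=0$, (5.15) gives
$$
|G_{\gamma\gamma}x_\gamma+G_{\gamma\gamma^c}x_{\gamma^c}|_*=o(M).
$$
Outside $\gamma$, we have $|x_k|\le CM$ for $k\in B$ and $|x_k|\le\vartheta M$ otherwise. Use the operator norm of $G$ for the first group and its row sums for the second. This gives
$$
|x_\gamma|\le CM\{\sqrt{|B|}+(\vartheta+o(1))\sqrt t\}.
$$
On the other hand, (5.17) gives $|x_j|\ge(1/C-\vartheta)M$ for $j\in\gamma\setminus B$. For small $\vartheta$, these two bounds force $|B|\ge t/C$. Hence $M\le\vartheta^{-1}\theta_{\lceil t/C\rceil}$. ∎
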